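# A Sharp Jamming Threshold for Warm Starts in Nondegenerate Strictly Convex Quadratic Bicriteria Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm EffTree of Heermann, Weyers, and Fliege reaches new scalarization weights by warm starts while it is still closing duality gaps. We show that the gaps can close too fast, so that the warm starts jam at an intermediate weight. For nondegenerate strictly convex quadratic bicriteria problems, strictly feasible starting points with small gap, and almost every starting weight, we determine the critical rate exactly. It depends only on the backtracking factor and the number of variables, and it is given by the Parry measure of a β-transformation.

## 1 Introduction

In a bicriteria problem two objectives compete, and the answer is a whole curve of efficient points. For strictly convex objectives, this curve is traced by minimizing $\omega f_1+(1-\omega)f_2$ for $\omega\in[0,1]$. Nearby weights give similar problems, which suggests reusing interior-point iterates.

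The algorithm EffTree [8] does this before any scalar problem has been solved. It starts from one weight and works in rounds. Each round makes $\ell$ interior-point steps with a centering parameter $\sigma$ and then creates new weights by warm starts. A rejected change of weight is shortened by a factor $\kappa$. Thus the tree spreads while the gaps close. Does it spread fast enough to reach the ends of the weight interval?

We show that this race is decided by an explicit number $\sigma^*=\sigma^*(\kappa,n)$, where $n\ge2$ is the number of variables. Assume the nondegeneracy conditions of Section 2 and a strictly feasible start with sufficiently small duality measure $\mu_0$. Then the following holds for almost every starting weight at which the active constraints differ from those at $\omega=1$.

- If $\sigma^\ell<\sigma^*$, the outer branch of the tree never changes its optimal active set. Its weights converge to a point of $]0,1[$.
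- If $\sigma^\ell>\sigma^*$, the branch reaches $\omega=1$ in finitely many rounds. The first change of the active set takes $(1+o(1))\log(1/\mu_0)/\log(\sigma^\ell/\sigma^*)$ rounds as $\mu_0\to0$.

For large $n$, the threshold is close to $1/16$ if $\kappa=1/2$. It is close to $0.0062$ for the value $\kappa=0.8$ used in [8].

The analyses of Yıldırım & Wright [14], Fliege & Heseler [5], and Fliege [4] give sufficient conditions and upper complexity bounds for warm starts. The same holds for later work on unconstrained multicriteria problems [1] and on sequences of cone programs [7]. Gondzio & Grothey [6] study how to unblock a warm start. Closest to our analysis is the result of Yıldırım & Todd [13] that, for nondegenerate linear programs, the perturbations admissible in one step converge to the symmetrized range of the optimal basis. It suggests that a change of the active set becomes an obstacle as the gap vanishes, but it does not decide whether a sequence of steps gets past the obstacle. Dynamical arguments have been used before for affine scaling methods [3, 10]. We know of no earlier exact threshold for interleaved warm starts and interior-point steps.

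Section 2 fixes the setting. Section 3 analyzes one round near a change of the active set. Section 4 relates backtracking to digit expansions, and Section 5 contains the main results. Section 6 gives some values of the threshold.

## 2 The Outer Branch of the Tree

### 2.1 The Problem

Let $n\ge2$, $A\in\mathbb R^{m\times n}$, and $f_j(x)=\frac12x^TQ_jx+c_j^Tx$ for $j=1,2$. The case $m=0$ is allowed. Put $Q(\omega)=\omega Q_1+(1-\omega)Q_2$, define $c(\omega)$ likewise, and consider

$$\min\ \tfrac12x^TQ(\omega)x+c(\omega)^Tx\quad\text{s. t.}\quad Ax=b,\ x\ge0 .$$

A point $w=(x,\lambda,s)$ is *feasible for $\omega$* if

$$Ax=b,\qquad -Q(\omega)x+A^T\lambda+s=c(\omega),\qquad (x,s)\ge0 .$$

We write $p_i=x_is_i$ and $\mu=x^Ts/n$. The set $\mathcal N(\gamma)$ consists of the feasible points with $(x,s)>0$ and $p_i\ge\gamma\mu$ for all $i$.

Three assumptions are in force throughout.

1. The matrices $Q_1,Q_2$ are positive definite, and $Ax=b$ has a solution $x>0$. Hence the minimizer $x^*(\omega)$ is unique and continuous in $\omega$. Denote its support by $B(\omega)$.
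2. For every $\omega$, the columns of $A$ indexed by $B(\omega)$ have rank $m$. Hence the primal-dual solution $w^*(\omega)$ is unique.
3. Call $\omega^*$ a *breakpoint* if $x_i^*(\omega^*)=s_i^*(\omega^*)=0$ for some $i$. There are finitely many breakpoints, all in $]0,1[$. At each of them the index $i$ is unique, and $x_i^*(\omega)+s_i^*(\omega)\ge|\omega-\omega^*|/C$ holds nearby for some $C>0$.

If $w^k$ is feasible for $\omega_k$, then

$$\omega_k\to\bar\omega,\quad\mu_k\to0\qquad\Longrightarrow\qquad w^k\to w^*(\bar\omega).\tag{1}$$

Indeed, a feasible point satisfies $(x-x^*)^TQ(\omega)(x-x^*)=(x-x^*)^T(s-s^*)\le n\mu$, so $x^k$ converges. Then $s_i^k\to0$ for $i\in B(\bar\omega)$, and Assumption 2 gives the convergence of $\lambda^k$ and $s^k$.

### 2.2 The Algorithm

Fix $\kappa,\theta,\gamma_0\in\,]0,1[$, an integer $\ell\ge1$, and $0<\sigma_{\min}\le\sigma_{\max}<1/2$. In [8], $\kappa$ is called $\Delta\omega_{\rm mult}$ and $\ell$ is called $i_k$. Both kinds of steps solve a system

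$$-Q\Delta x+A^T\Delta\lambda+\Delta s=g,\qquad A\Delta x=0,\qquad s_i\Delta x_i+x_i\Delta s_i=r_i\quad(i=1,\dots,n).\tag{2}$$

An *inner step* from $w\in\mathcal N(\gamma)$ is one iteration of algorithm QIP of [8]. It uses $Q=Q(\omega)$, $g=0$, and $r_i=\sigma\mu-p_i$, with any $\sigma\in[\sigma_{\min},\sigma_{\max}]$. The step length is the largest $\alpha\in[0,1]$ for which $w+\alpha\Delta w\in\mathcal N(\gamma)$ and the Armijo condition $\mu(\alpha)\le(1-0.01\alpha)\mu$ holds. We call the step *full* if $\alpha=1$ and *damped* otherwise. Since $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$, we always have $\mu(\alpha)\ge\sigma\mu$.

A *trial* $h>0$ is a warm start from $\omega$ to $\omega+h$. It uses $Q=Q(\omega+h)$, $g=h\nabla(f_1-f_2)(x)$, and $r=0$. With $u_i=\Delta x_i/x_i$, the point $\tilde w=w+\Delta w$ satisfies

$$\tilde x_i=(1+u_i)x_i,\qquad\tilde s_i=(1-u_i)s_i,\qquad\tilde p_i=(1-u_i^2)p_i .\tag{3}$$

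The trial *passes* if $\|u\|_\infty<1$ and $\tilde w\in\mathcal N(\theta\gamma)$. By (3), we have $\tilde\mu\le\mu$, and every trial with $\|u\|_\infty^2\le1-\theta$ passes.

In EffTree, only the largest weight can produce a new largest weight. Its successors form the following sequence. The smallest weight behaves symmetrically.

> **Algorithm OuterBranch**
>
> **(S0)** Choose $\omega_0\in[0,1[$ and a point $w^0\in\mathcal N(\gamma_0)$ for $\omega_0$. Set $k:=0$.
>
> **(S1)** Make $\ell$ inner steps from $w^k$ with $\gamma=\gamma_k:=\theta^k\gamma_0$.
>
> **(S2)** Try $h=\kappa^j(1-\omega_k)$ for $j=0,1,2,\dots$. Accept the first trial that passes, and set $\omega_{k+1}:=\omega_k+h$, $w^{k+1}:=\tilde w$.
>
> **(S3)** If $\omega_{k+1}=1$, stop. Otherwise increase $k$ and go to (S1).

A run of this algorithm is a *branch*, and one execution of (S1) and (S2) is a *round*.

**Remark 1** The routine CompWarmStart of [8] does not specify how to shorten a trial that gives a positive point outside the neighborhood. We backtrack in this case, too. That routine also makes a cold start when $h$ falls below a cut-off. We omit the cut-off, so an infinite branch means that continuing toward $\omega=1$ forces a cold start, however small the cut-off is. Finally, [8] allows infeasible iterates. Their residuals vanish for good after one full inner step, and we study the feasible phase only.

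## 3 Warm-start Points Near a Breakpoint

In this section, $C$ and the constants in $O(\cdot)$ depend only on the data and the fixed parameters. "Small" means below a positive bound of the same kind.

### 3.1 The Linear System

Away from breakpoints there is no obstacle.

**Lemma 1** *Let $R$ be a compact set of weights without breakpoints. There is a $\delta>0$ such that, for $\omega\in R$ and $w\in\mathcal N(\gamma)$ with $\mu\le\delta$, every trial $h\le\delta$ passes. If also $\gamma\le\sigma_{\min}/2$, an inner step from $w$ is full.*

**Proof:** At $w^*(\omega)$, a solution of the homogeneous system (2) has $\Delta s_i=0$ on $B(\omega)$ and $\Delta x_i=0$ elsewhere. Thus $\Delta x^TQ\Delta x=0$ and $\Delta x=0$. Assumption 2 then gives $\Delta w=0$. By (1) and compactness, the matrix of (2) has a uniformly bounded inverse if $\delta$ is small enough, and all $x_i+s_i$ are bounded away from zero.

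For a trial we get $|u_i|=(|\Delta x_i|+|\Delta s_i|)/(x_i+s_i)=O(h)$. For an inner step we get $p_i(\alpha)=(1-\alpha)p_i+\alpha\sigma\mu+O(\alpha^2\mu^2)$. Here the constants depend on $R$. Both claims follow. □

Now fix a breakpoint $\omega^*$, let its index be $i=1$, and write $w^*=w^*(\omega^*)$. For a point $w$ feasible for $\omega$, put

$$\tau=\omega^*-\omega,\qquad y=x_1+s_1,\qquad\rho=|\tau|+\sqrt\mu .$$

In (2), drop the equation containing $r_1$ and prescribe $\Delta x_1$ instead. By the argument just given, the resulting matrix is nonsingular at $(Q(\omega^*),w^*)$. Near this point, with $\bar r=\max_{i\ge2}|r_i|$, we therefore have

$$\Delta s_1=M\Delta x_1+q^Tg+O(\bar r),\qquad\Delta w=O(|\Delta x_1|+\|g\|+\bar r),\tag{4}$$

where $M$ and $q$ depend smoothly on $(Q,x,s)$. Let $M^*,q^*$ be their values at $(Q(\omega^*),w^*)$. The choice $g=0$, $\bar r=0$, $\Delta x_1=1$ shows that $M^*=\Delta x^T\Delta s=\Delta x^TQ\Delta x>0$.

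Let $\rho$ be small, so that $w$ is close to $w^*$ by (1). The difference $w-w^*$ solves the system at $w^*$ with $g=-\tau\nabla(f_1-f_2)(x)$ and $r_i=s_i^*x_i+x_i^*s_i=O(\mu)$. Hence $s_1-M^*x_1=O(|\tau|+\mu)$. Together with $x_1s_1\le n\mu$, this gives $y=O(\rho)$, and then $w-w^*=O(\rho)$ by (4). With $q_0=(q^*)^T\nabla(f_1-f_2)(x^*)$, it follows that

$$s_1-M^*x_1=-\tau(q_0+O(\rho))+O(\mu).$$

Applying this to $w=w^*(\omega)$ and using Assumption 3, we find $q_0\neq0$.

Rescaling $x_1$, or rescaling both objectives by a common factor, does not change the weights of a branch. We may therefore assume $M^*=|q_0|=1$.

**Lemma 2** *If $\rho$ is small, then $y=O(\rho)$ and, with a fixed sign,*

$$s_1-x_1=\pm\tau(1+O(\rho))+O(\mu).\tag{5}$$

*If moreover $(x,s)>0$, a small trial $h$ satisfies*

$$|u_1|=(1+O(\rho+h))\,h/y,\qquad u_i=O(h)\quad(i\ge2).\tag{6}$$

**Proof:** Only (6) remains to be shown. From (4) and $r=0$ we get $u_1=-q^Tg/(s_1+Mx_1)$, which is the first formula. It implies $\Delta x_1=O(h)$, so $\Delta w=O(h)$. Finally, $x_i+s_i$ is bounded away from zero for $i\ge2$. □

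### 3.2 Interior-Point Steps

Since $\gamma_k\to0$, the convergence theory for a fixed neighborhood does not apply along a branch. The next lemma replaces it. It shows that a damped step pushes the pair $(x_1,s_1)$ away from zero.

**Lemma 3** *Let $\rho$ be small and $\gamma\le\sigma_{\min}/2$. Let an inner step lead from $w\in\mathcal N(\gamma)$ to $w^+$. Then*

$$y/3\le y^+\le Cy,\qquad\sum_{i\ge2}p_i^+\ge(1-O(\rho))(n-1)\sigma\mu .$$

*Moreover:*

1. *If the step is full, then $\mu\le Cy^2$, $p_1^+\ge\sigma\mu/2$, and $p_i^+=\sigma\mu(1+O(\mu/y^2))$ for all $i$.*
2. *If the step is damped, then $\mu>y^2$, $x_1^+\ge x_1+y$, and $s_1^+\ge s_1+y$.*

**Proof:** Put $z=\mu/y^2$ and $a=\sigma-p_1/\mu$. Note that $p_1/\mu\le\min\{n,1/(4z)\}$. By (4) and the equation containing $r_1=a\mu$, both $\Delta x_1$ and $\Delta s_1$ have the form $(a+O(\rho))\mu/y$, and $\Delta w=O(\mu/y)$.

If $i\ge2$ and $x_i^*>0$, then $s_i=O(\mu)$ and $\Delta s_i=(r_i-s_i\Delta x_i)/x_i=O(\rho\mu/y)$. The case $s_i^*>0$ is symmetric. Therefore

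$$\Delta x_1\Delta s_1=z\mu(a^2+O(\rho)),\qquad\Delta x_i\Delta s_i=O(\rho z\mu)\quad(i\ge2),$$

and the Armijo condition reads

$$\alpha z(a^2+O(\rho))\le n(0.99-\sigma).\tag{7}$$

If $z\le1/(2\sigma)$, then $za^2\le\max\{z\sigma^2,z(p_1/\mu)^2\}\le n/4$, so $\alpha=1$ satisfies (7). If $z>1/(2\sigma)$, then $\sigma/2\le a\le\sigma$. In both cases, every $\alpha\le1$ satisfying (7) has $\alpha z\le C$. Hence

$$p_i(\alpha)\ge(1-\alpha)p_i+\alpha\sigma\mu(1-O(\rho))\ge\gamma\mu\ge\gamma\mu(\alpha)\qquad\text{for all }i.\tag{8}$$

Positivity follows by continuity in $\alpha$. So the step length is determined by (7) alone.

The bounds on $y^+$ follow from $y^+=y\,(1+2\alpha z(a+O(\rho)))$ and $za\ge-1/4$. For a full step, the remaining claims are contained in the formulas above.

For a damped step we have $z>1/(2\sigma)>1$, and (7) is an equality. Thus $\alpha\Delta x_1$ and $\alpha\Delta s_1$ both have the form

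$$(1+O(\rho))\,y\,n(0.99-\sigma)/a\ \ge\ y .$$

Also $p_1\le\mu$, so $\sum_{i\ge2}p_i\ge(n-1)\mu$. The bound on $\sum_{i\ge2}p_i^+$ now follows from (8). □

### 3.3 One Round

To prove that a branch jams, we must exclude a jump from one breakpoint exactly onto another. We use one more nondegeneracy condition, and only where it is stated.

4. If $\omega^*$ is a breakpoint, then $\omega^*+\kappa^j(1-\omega^*)$ is not a breakpoint for any integer $j\ge0$.

For given data, this excludes at most countably many values of $\kappa$.

**Lemma 4** *Let a round start at $w\in\mathcal N(\gamma)$ with $\rho$ small and $\gamma\le\sigma_{\min}/2$. Let $h$ be the accepted trial and $w'$ the new point.*

*(a) Either $y'\ge2y$, or we have $\mu\le Cy^2$, $\mu'\le0.99\mu$, and $y'\ge\mu/(Cy)$. In particular,*

$$\mu'/y'\le\max\{\mu/(2y),\,Cy\}.\tag{9}$$

*For $\tau>0$, put $v=h/\tau$, $\eta=\tau+y+\mu/y$, and $\epsilon=\mu/\tau^2$.*

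*(b) If $v<1$, then $y\le C\tau$.*

*(c) If $\eta$ is small, then $\tau\le2y$, and every trial of size at most $(1-C(\eta+\gamma))\tau$ passes. If also $v<1$, then*

$$\mu'\ge(1-C\eta)\,\sigma_{\min}^\ell(1-v^2/n)\,\mu .$$

*(d) Under Assumption 4, $h\to0$ uniformly as $\rho\to0$. If also $\epsilon$ is small, then $v\le1+C(\tau+\epsilon)$ and*

$$\mu'\le(1+C(\tau+\epsilon))\,\sigma_{\max}^\ell(1-v^2/n)\,\mu .$$

**Proof:** Let $\hat w$ be the point after the inner steps. During these steps, $\mu$ and $y$ change by bounded factors.

(a) By (3), $y'\ge2\min\{\hat x_1,\hat s_1\}$. If all inner steps are damped, this minimum is at least $y$. Otherwise, consider the last full step. It gives $\mu\le Cy^2$ and $\mu'\le0.99\mu$. After it, both $x_1$ and $s_1$ are at least $p_1^+/y^+\ge\mu/(Cy)$. Later damped steps only increase them.

(b) Some trial in $[\tau,\tau/\kappa[$ has failed, so it has $\|u\|_\infty^2>1-\theta$. By (6), $\hat y\le C\tau$.

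(c) We have $\rho\le\eta$. By (5), every inner iterate satisfies $\tau\le(1+O(\eta))(x_1+s_1)$. A trial of size $t\tau$ with $t\le1$ therefore has

$$|u_1|\le(1+O(\eta))\,t,\qquad u_i=O(\tau)\quad(i\ge2).$$

So only the index $1$ can make it fail.

If the last inner step was full, then $\hat p_1\ge\sigma_{\min}\hat\mu/2$, and the trial passes for $t\le1-C(\eta+\gamma)$. Suppose instead that it was damped and started at $w^-$. Then $\hat y\ge3y^-$, which gives $|u_1|\le1/2$. Moreover, $\hat p_1\ge(y^-)^2\ge4p_1^-\ge4\gamma\hat\mu$, so the trial passes again.

If $v<1$, then (3) and Lemma 3 yield

$$n\mu'\ge(1-O(\tau))\Big[(1-u_1^2)\,n\hat\mu+u_1^2\sum_{i\ge2}\hat p_i\Big]\ge(1-O(\eta))\,\sigma_{\min}^\ell\,\mu\,(n-u_1^2).$$

The claim follows because $n\ge2$.

(d) If the first claim fails, a fixed exponent $j$ is accepted along a sequence of rounds with $\rho\to0$. Then $\mu'\to0$ and $y'\le2\hat y\to0$. By (1), $\omega^*+\kappa^j(1-\omega^*)$ is a breakpoint, contrary to Assumption 4.

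Now let $\epsilon$ be small. By (5) and $y^2=(s_1-x_1)^2+4p_1$, every inner iterate has $x_1+s_1=\tau(1+O(\tau+\epsilon))$. By Lemma 3, all inner steps are full, and

$$\hat\mu\le(1+O(\epsilon))\sigma_{\max}^\ell\mu,\qquad\hat p_1=(1+O(\epsilon))\hat\mu .$$

Since $h$ is small and $|u_1|<1$, formula (6) gives first $h=O(\tau)$ and then $|u_1|=v(1+O(\tau+\epsilon))$. This bounds $v$. The bound on $\mu'$ follows from $n\mu'\le n\hat\mu-u_1^2\hat p_1$. □

## 4 Backtracking and Digit Expansions

### 4.1 The Basic Idea

While $\mu$ is much smaller than $\tau^2$, Lemma 4 says that the accepted trial is essentially the largest one below $\tau$. The branch therefore subtracts powers of $\kappa$ greedily from its scaled distance to the breakpoint. In other words, it computes digits in base $1/\kappa$. Each round multiplies $\mu/\tau^2$ by about

$$\sigma^\ell\,\frac{1-v^2/n}{(1-v)^2},$$

and we need the geometric mean of these factors.

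Let $T(t)=t/\kappa\bmod1$ and $d(t)=\lfloor t/\kappa\rfloor$. This is the β-transformation with $\beta=1/\kappa$. By Rényi [12] and Parry [11], it has an invariant probability measure $\nu$ on $[0,1[$ with density proportional to $\sum_{j\ge0}\kappa^j\mathbf 1_{[0,T^j(1)[}$. Define

$$\varphi=\int d(t)\,d\nu(t),\qquad\psi=-\int\sum_{i=1}^{d(t)}\log\Big(1-\frac1{n(i+T(t))^2}\Big)\,d\nu(t),$$

and

$$\boxed{\ \sigma^*=\exp\frac{2\log\kappa+\psi}{\varphi}\ }\tag{10}$$

### 4.2 Almost Greedy Sequences

A branch does not follow $T$ exactly, and $T$ amplifies errors. Birkhoff's theorem is therefore not sufficient. We use two results on entropy instead.

**(H)** The β-shift is the closure of the set of digit sequences $(d(T^jt))_{j\ge0}$ with $t\in[0,1[$. It has entropy $\log(1/\kappa)$, and the digit distribution under $\nu$ is its only measure of maximal entropy (Hofbauer [9]).

**(B)** In a full shift on a finite alphabet, consider the sequences whose empirical measures have a limit point of entropy at most $H$. For every $H'>H$, this set can be covered by cylinders of lengths $J_i$ with $\sum_ie^{-H'J_i}$ arbitrarily small (Bowen [2, Theorem 2]).

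Let $\omega_{k+1}=\omega_k+\kappa^{j_k}(1-\omega_k)$ with integers $j_k\ge1$, and let $\omega_k\to\omega^*<1$. Put

$$\tau_k=\omega^*-\omega_k,\qquad v_k=\frac{\omega_{k+1}-\omega_k}{\tau_k},\qquad\Pi_k=\prod_{i<k}\frac{1-v_i^2/n}{(1-v_i)^2}.$$

We call the sequence *almost greedy* if $\liminf v_k\ge\kappa$.

**Lemma 5** *Fix $\omega^*\in\,]0,1[$. For almost every $\omega_0$, every almost greedy sequence from $\omega_0$ to $\omega^*$ satisfies*

$$\tau_k=\kappa^{k/\varphi}e^{o(k)},\qquad\Pi_k=(\sigma^*)^{-k}e^{o(k)},\tag{11}$$

*and, for large $k$,*

$$1-v_k\ge e^{-o(k)},\qquad|v_k/\kappa-1|\ge e^{-o(k)}.\tag{12}$$

**Proof:** *Digits.* From $\omega_{k+2}-\omega_{k+1}<\tau_{k+1}$ we get

$$\kappa^{j_{k+1}-j_k}\le(1+o(1))(1/v_k-1)\le1/\kappa-1+o(1).$$

So $j_k$ is eventually nondecreasing, and it tends to infinity. Put

$$d_j=\#\{k:j_k=j\},\qquad\xi_j=\sum_{i\ge1}d_{j+i}\kappa^i .$$

For large $j$, let $k$ be the first index with $j_k>j$. Then $\tau_k=(1+o(1))(1-\omega^*)\kappa^j\xi_j$. On the other hand, $\tau_k=(1-\omega_k)\kappa^{j_k}/v_k\le(1+o(1))(1-\omega^*)\kappa^j$. Hence $\limsup\xi_j\le1$.

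It follows that the digits are bounded by some integer $D$. We fix $D$, since a countable union of null sets is null. It also follows that all limit points of the shifts of $(d_j)$ lie in the subshift

$$\Sigma=\{(d_j):\xi_j\le1\text{ for all }j\ge0\}.$$

The elements of $\Sigma$ with all $\xi_j<1$ are the digit sequences of $T$. The others form a countable set. To see this, note that $d_{j+1}+\xi_{j+1}=\xi_j/\kappa$ determines $d_{j+1}$ from $\xi_j$ unless $\xi_j/\kappa$ is an integer. In that case there are at most two choices, and one of them forces all later digits to vanish. So only countably many tails follow a position with $\xi_j=1$.

Atomic invariant measures have entropy zero. Thus (H) holds for $\Sigma$ as well.

*Equidistribution.* The digits determine the starting weight through

$$1-\omega^*=(1-\omega_0)\prod_j(1-\kappa^j)^{d_j}.$$

A cylinder of length $J$ therefore confines $\omega_0$ to an interval of length $O(\kappa^J)$. Apply (B) with $H'=\log(1/\kappa)$ and a sequence $H\uparrow H'$. For $\omega_0$ outside a null set, every limit point of the empirical measures has entropy at least $\log(1/\kappa)$. These limit points are supported on $\Sigma$. So the empirical measures converge to the digit distribution under $\nu$.

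In particular, $\sum_{j\le J}d_j=\varphi J+o(J)$, that is, $j_k=k/\varphi+o(k)$. Since $\tau_k$ is of exact order $\kappa^{j_k}$, the first part of (11) follows.

The steps with exponent $j$ have $v_k=(1+o(1))/(i+\xi_j)$ for $i=d_j,\dots,1$. The integrand defining $\psi$, written in terms of $d_1$ and $\xi_1$, is continuous on the full shift. Hence

$$\sum_{i<k}\log(1-v_i^2/n)=-\psi j_k+o(k).$$

As $\prod_{i<k}(1-v_i)=\tau_k/\tau_0$, the second part of (11) follows.

*Near ties.* Let $\zeta>0$. Choose $L$ such that $\Sigma$ has at most $(e^\zeta/\kappa)^L$ words of length $L$. From some position $J_0$ on, every block of length $L$ in $(d_j)$ is such a word. For fixed $D$ and $J_0$, only $O((e^\zeta/\kappa)^J)$ prefixes of length $J$ are therefore possible.

Let $k$ be large and $J=j_k$. The weights $\omega_k+\kappa^J(1-\omega_k)$ and $\omega_k+\kappa^{J-1}(1-\omega_k)$ have distances $\tau_k(1-v_k)$ and $\tau_k|v_k/\kappa-1|$ from $\omega^*$. Both have the form $1-\pi(1-\omega_0)$. Here the factor $\pi\ge(1-\omega^*)/2$ is determined by the prefix up to $2D$ choices.

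Consequently, the set of $\omega_0$ for which one of these distances can be below $\kappa^Je^{-2\zeta J}$ has measure $O(e^{-\zeta J})$. The Borel–Cantelli lemma, applied for all $D$, $J_0$, and rational $\zeta$, gives (12). □

## 5 Jamming Criteria

### 5.1 Above the Threshold

**Theorem 6** *Let Assumptions 1–3 hold and let $\sigma_{\min}^\ell>\sigma^*$. There is a $\bar\mu>0$ such that, for almost every $\omega_0$, every branch with $\mu_0\le\bar\mu$ reaches $\omega=1$ in finitely many rounds.*

**Proof:** Choose $\bar\mu$ so that Lemma 4 applies on small disjoint intervals around the breakpoints and Lemma 1 applies elsewhere. Consider an infinite branch. Its weights converge, and $\gamma_k\le\sigma_{\min}/2$ for large $k$.

We first show that $\mu_k\to0$. Otherwise, $\mu_{k+1}>0.99\mu_k$ for all large $k$. By Lemma 1, these rounds take place near one breakpoint. By Lemma 4(a), each of them at least doubles the bounded quantity $y_k$, which is impossible.

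If the limit weight were not a breakpoint, Lemma 1 would show that each late round either stops or advances by at least $\kappa\delta$. So the limit is a breakpoint $\omega^*$, and $v_k<1$ for all $k$.

Now $y_k\to0$, and (9) gives $\mu_k/y_k\to0$. Thus $\eta_k\to0$. By Lemma 4(c), the weights are almost greedy, and

$$\epsilon_k\ge\sigma_{\min}^{\ell k}\,\Pi_k\,e^{-o(k)}.$$

Suppose that $\omega_0$ avoids the null sets of Lemma 5 for all breakpoints. Then $\epsilon_k\to\infty$, and Lemma 4(b) gives $\mu_k/y_k^2\to\infty$. By Lemma 4(a), $y_k$ at least doubles in every late round. This contradicts $y_k\to0$. □

### 5.2 Below the Threshold

For a branch, let

$$K=\inf\{k:B(\omega_k)\ne B(\omega_0)\}\in\mathbb N\cup\{\infty\}.$$

We first describe the branches with small initial gap.

**Lemma 7** *Let Assumptions 1–4 hold. For almost every $\omega_0$ with $B(\omega_0)\neq B(1)$, every sequence of branches from $\omega_0$ with $\mu_0\to0$ has a subsequence with the following properties.*

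1. *There is an almost greedy sequence $(\bar\omega_k)$ from $\omega_0$ to a breakpoint $\omega^*$. Its quantities $\tau_k,v_k,\Pi_k$ satisfy (11), (12), and*
$$v_k/\kappa\ge1+e^{-o(k)}\quad\text{for large }k.\tag{13}$$
2. *We have $K\to\infty$. Each branch has $\omega_k=\bar\omega_k$ for $k<K$, and $\omega_K>\omega^*$ if $K<\infty$.*
3. *There are $k_1$ and $\chi<1$ such that each branch has $y_k\le C\tau_k$ and $\eta_k\le C\chi^k$ for $k_1\le k<K-1$.*

**Proof:** We discard the null sets of Lemma 5. We also discard the countably many $\omega_0$ that are breakpoints or from which finitely many trials can lead exactly to one.

Suppose that $\omega_k=\bar\omega_k$ along the sequence and that $B(\bar\omega_k)=B(\omega_0)$. By Lemma 1, only finitely many values of $\omega_{k+1}$ occur for small $\mu_0$. Pass to a subsequence with a constant value $\bar\omega_{k+1}$. By (3), a warm start at most doubles each $x_i$ and $s_i$. By (1), every component of $(x^*,s^*)$ that vanishes at $\bar\omega_k$ therefore vanishes at $\bar\omega_{k+1}$. Neither weight is a breakpoint, so $B(\bar\omega_{k+1})=B(\omega_0)$. In particular, $\bar\omega_{k+1}<1$.

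A diagonal argument gives an infinite sequence $(\bar\omega_k)$, any initial part of which is shared by all late branches of a subsequence. By Lemma 1, its limit is a breakpoint $\omega^*$.

For fixed large $k$, we have $\eta_k=O(\tau_k)$ once $\mu_0$ is small. Lemma 4(c) then gives

$$v_k/\kappa\ge1-C(\tau_k+\gamma_k).$$

So $(\bar\omega_k)$ is almost greedy, and (11) and (12) hold. Choose $\chi\in[1/2,1[$ with $\tau_k+\gamma_k\le\chi^k$ for large $k$. The last inequality and (12) now imply (13).

Take $k_1$ large. Keep only the branches that agree with $(\bar\omega_k)$ up to $k_1$ and have $\mu_{k_1}/y_{k_1}\le\chi^{k_1}$. Let $K'$ be the first index with $\omega_{K'}\ge\omega^*$. We argue by induction over $k_1\le k<K'-1$.

Lemma 4(b) gives $y_k\le C\tau_k$, and (9) propagates the bound $\mu_k/y_k\le C\chi^k$. Hence $\eta_k\le C\chi^k$, with $C$ independent of $k_1$. By (12) and Lemma 4(c), the trial $v_k\tau_k$ passes. By (13), every larger trial exceeds $\tau_k$, and it is not accepted because $k+1<K'$. Thus $\omega_{k+1}=\bar\omega_{k+1}$.

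Finally, let $K'<\infty$. By Lemma 4(d), $\omega_{K'}$ lies slightly to the right of $\omega^*$. By (5), $s_1^*-x_1^*$ changes sign at $\omega^*$, so the support changes. Therefore $K'=K$. □

**Theorem 8** *Let Assumptions 1–4 hold and let $\sigma_{\max}^\ell<\sigma^*$. For almost every $\omega_0$ with $B(\omega_0)\ne B(1)$, there is a $\bar\mu(\omega_0)>0$ such that every branch with $\mu_0\le\bar\mu(\omega_0)$ is infinite. Its weights converge to a breakpoint, and $B(\omega_k)=B(\omega_0)$ for all $k$.*

**Proof:** It suffices to show that $K=\infty$ for the late members of any subsequence as in Lemma 7. Fix $\zeta>0$. By (13), we may enlarge $k_1$ so that, for $k\ge k_1$, the number $e^{-\zeta k}$ is small and

$$1+C(\tau_k+e^{-\zeta k})<v_k/\kappa .$$

Let $k_1\le k<K$ and $\epsilon_k\le e^{-\zeta k}$. By Lemma 4(d), the accepted trial is smaller than $v_k\tau_k/\kappa$, and hence at most $v_k\tau_k$. So $k+1<K$, and

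$$\epsilon_{k+1}\le\big(1+C(\tau_k+e^{-\zeta k})\big)\,\sigma_{\max}^\ell\,\frac{\Pi_{k+1}}{\Pi_k}\,\epsilon_k .$$

The error factors have a finite product, and $\epsilon_{k_1}\le\mu_0/\tau_{k_1}^2$. By (11), as long as the induction continues we have

$$\epsilon_k\le C_\zeta\,\mu_0\,(e^{\zeta}\sigma_{\max}^\ell/\sigma^*)^k,$$

with $C_\zeta$ independent of the branch. It follows that

$$K>k\qquad\text{whenever}\qquad C_\zeta\,\mu_0\,(e^{2\zeta}\sigma_{\max}^\ell/\sigma^*)^i\le1\ \text{ for all }i\le k.\tag{14}$$

So far we have not used $\sigma_{\max}^\ell<\sigma^*$. Under this hypothesis, choose $\zeta$ with $e^{2\zeta}\sigma_{\max}^\ell\le\sigma^*$. Then (14) gives $K=\infty$ as soon as $C_\zeta\mu_0\le1$. □

### 5.3 Complexity

Above the threshold, the same constant determines how long the first change of the active set takes.

**Theorem 9** *Let Assumptions 1–4 hold, and let the centering parameter be a constant $\sigma$ with $\sigma^\ell>\sigma^*$. For almost every $\omega_0$ with $B(\omega_0)\neq B(1)$,*

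$$K=(1+o(1))\,\frac{\log(1/\mu_0)}{\log(\sigma^\ell/\sigma^*)}\qquad\text{as }\mu_0\to0 .$$

**Proof:** Again it suffices to consider a subsequence as in Lemma 7. The lower bound follows from (14), since $\zeta$ is arbitrary.

For the upper bound, we first show that $\mu_{k_1}/\mu_0$ stays away from zero. On the non-breakpoints with support $B(\omega_0)$, the sum $x_1^*+s_1^*$ agrees with a nonzero rational function $Y$. This function has no pole in $[0,1]$, because the optimality system for this fixed support is nonsingular there.

For $0<\pi'<\pi$, the equation $Y(1-\pi't)=2Y(1-\pi t)$ cannot hold identically in $t$, as the lowest Taylor coefficient at $t=0$ shows. After discarding countably many further $\omega_0$, we may thus assume $Y(\bar\omega_{k+1})\neq2Y(\bar\omega_k)$ for all $k$. In round $k$, as $\mu_0\to0$, we then have

$$|u_1|\to|Y(\bar\omega_{k+1})/Y(\bar\omega_k)-1|<1 .$$

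The claim follows from $\mu_{k+1}\ge\gamma_k\sigma^\ell\mu_k(1-u_1^2)/n$.

By Lemma 7, the errors $C\eta_k$ in Lemma 4(c) are summable. Hence, uniformly in the branch,

$$\epsilon_k\ge\mu_0\,(\sigma^\ell/\sigma^*)^k\,e^{-o(k)}\qquad(k_1\le k<K).$$

For $k_1\le k<K-1$ we have $\tau_k/2\le y_k\le C\tau_k$, and $\tau_k$ decreases. So $y_k$ can double only a bounded number of times in a row. By Lemma 4(a), indices with $\mu_k\le Cy_k^2$, and thus with $\epsilon_k=O(1)$, occur in this range with bounded gaps. Each such index satisfies

$$k\log(\sigma^\ell/\sigma^*)-o(k)\le\log(1/\mu_0)+O(1).$$

This gives the upper bound. □

**Remark 2** For constant $\sigma$, Theorems 6 and 8 decide every rate except $\sigma^\ell=\sigma^*$, which we leave open. They make no claim about the exceptional starting weights or about semidefinite Hessians.

## 6 Numerical Values

Since $0<\psi\le\varphi\log\frac n{n-1}$, definition (10) gives

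$$\kappa^{2/\varphi}<\sigma^*\le\frac n{n-1}\,\kappa^{2/\varphi}.$$

If $1/\kappa$ is an integer, then $\nu$ is Lebesgue measure and $\varphi=(1/\kappa-1)/2$. In particular,

$$\sigma^*(1/2,n)=\frac1{16}\exp\Big(-\int_1^2\log\Big(1-\frac1{nt^2}\Big)dt\Big).$$

For $\kappa>1/2$, let $1=\sum_{i\ge1}\kappa^{e_i}$ be the greedy expansion with $1=e_1<e_2<\cdots$. Integrating the density of $\nu$ gives

$$\varphi=\frac{\sum_i(i-1)\kappa^{e_i}}{\sum_ie_i\kappa^{e_i}} .$$

For $\kappa=0.8$, the exponents are $1,8,16,25,37,46,\dots$. We obtain the following values.

| $\kappa$ | $\varphi$ | $\lim_{n\to\infty}\sigma^*$ |
|---|---|---|
| 0.1 | 4.5 | 0.359 |
| 0.5 | 0.5 | 0.0625 |
| 0.8 | 0.0877 | 0.00616 |

Thus, for $\kappa=0.8$, constant $\sigma=0.1$, and $n\ge3$, one or two inner steps per round are above the threshold, while three are below it.

The experiments in [8] use one inner step per round, and Table 5 there shows a gap reduction by a factor of about $0.16$ per late step. This is well above the threshold. It is consistent with the rarity of cold starts reported there, although we have not verified our assumptions for those problems.

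Finally, a jam can hide almost the entire efficient set. Consider

$$f_1(x)=\tfrac12\|x\|_2^2-x_1-x_2,\qquad f_2(x)=\tfrac12\|x\|_2^2+x_1-x_2,\qquad x\in\mathbb R^2_+ .$$

Here $x^*(\omega)=(\max\{0,2\omega-1\},1)$, and Assumptions 1–4 hold for every $\kappa$. The efficient solutions form the segment from $(0,1)$ to $(1,1)$. Below the threshold, for almost every $\omega_0<1/2$ and all sufficiently small $\mu_0$, the branch generates infinitely many scalar problems, and every one of them has the solution $(0,1)$.
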